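\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,url}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}

\begin{document}

\title{Optimal Contracts for Information Acquisition, via One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a principal who pays a risk-neutral agent to acquire one costly, informative signal about an outcome.
Signals and outcomes are finite in number, and payments must be nonnegative.
Papireddygari and Waggoner found a cheapest menu of contracts in closed form, a pointed polyhedral cone, by passing through an auxiliary optimization problem.
We give a direct proof of their full theorem in a few lines.
It rests on one inequality: every posterior is coordinatewise at most the prior times the largest posterior-to-prior ratio.
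The same estimate is known in the study of information leakage.
Applied directly to the payment problem, it removes the auxiliary problem and all the supporting lemmas.
\end{abstract}

\section{Introduction}

A principal who hires a forecaster usually cannot see whether any research was done.
She sees only the forecast and the eventual outcome, so her payments must make research worth its cost.
\citet{pw} model this \emph{Information Acquisition (IA)} problem in four stages:
\begin{enumerate}
  \item The principal posts a menu of contracts, each specifying a payment for every outcome.
  \item The agent may secretly pay to see a signal.
  \item The agent picks a contract.
  \item The outcome is revealed and the contract is paid.
\end{enumerate}
Payments must be nonnegative (\emph{limited liability}).
The principal wants the signal acquired at the least expected payment.

The main result of \citet[Theorem 1]{pw} is that she should offer one bet on each outcome, with a prize inversely proportional to its prior probability.
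The prizes are scaled until the signal is just worth buying.
This paper gives a simpler proof.

\paragraph{Example.}
A product sells out with probability $1/5$, and an analyst can learn whether it will at cost $1$.
The retailer offers a choice between $5$ if it sells out and $5/4$ if it does not.
An uninformed analyst expects $1$ from either bet, while research raises the expected payment to $2$.
By the theorem, no nonnegative menu induces research for less.

\subsection{Our results}

\paragraph{Information acquisition.}
We prove the theorem under its original assumptions: finite outcome and signal sets, a full-support prior, a positive cost, and an informative signal (Section~\ref{sec:ia}).
The idea is that nonnegative payments let the signal multiply the agent's expected earnings by at most a fixed factor.
A large gain from the signal therefore forces large earnings without it, and the principal must cover both.
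The bets above meet the resulting bound exactly.

The original proof introduces a second, normalized program.
It builds a bijection between the two feasible sets (Lemma 1 there) and shows that the bijection preserves optimality (Lemma 2).
It then solves the second program (Theorem 2), using a decomposition of the prior into a posterior and corners of the simplex (Appendix A.1).
The proof here has no second program, bijection or decomposition.
It only multiplies inequalities by nonnegative numbers and adds them.

\paragraph{The general problem.}
The same paper gives a polynomial-time algorithm for the finite model in which the agent also takes a hidden action and the principal's desired plan is given.
For completeness, Section~\ref{sec:general} derives this directly by the standard revelation argument.
The main proof does not use that section.

\subsection{Related work}

\paragraph{Information acquisition.}
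Both theorems below, including the formula for the optimal menu, are due to \citet{pw}.
Theirs is the only earlier proof of that formula known to us.
Our inequality~\eqref{eq:dom} is implicit in their decomposition of the prior, and their Theorem 2 is proved through a normalized form of our bound~\eqref{eq:ratio}.
\citet{hlsw} and \citet{cy} maximize the incentive to learn under bounds on the scores, and the latter also argue by comparing convex functions pointwise.
In other models of costly learning, \citet{sf} and \citet{xia} obtain optimal contracts that pay only for correct reports, and \citet{stv} give a closed form for the cost of implementing a signal.

\paragraph{Information leakage.}
The key estimate is not new.
If a menu is read as a gain function, the average of~\eqref{eq:ratio} over the signal is the ``Miracle'' theorem of \citet{acps}, whose proof uses the same termwise bound.
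\citet{acmmps} show that it is tight at every full-support prior, using gains proportional to the reciprocal of the prior.
See also \citet{iwk}.
Our contribution is to observe that this estimate and the incentive constraint settle the contracting problem at once.
We prove the estimate where it is needed.

\paragraph{Contract theory.}
Paying only at an outcome of largest likelihood ratio is a classical solution to moral hazard with two actions and limited liability; see \citet{drt}.
The optimal IA menu does this once for each posterior.

\section{Preliminaries}

\paragraph{Information structure.}
The outcome $W$ lies in a finite set $\Omega$.
The signal $S$ lies in a finite set $\Sigma$, has distribution $q$, and costs $\kappa$ to observe.
Given $S=\sigma$, the outcome has distribution $p_\sigma\in\Delta_\Omega$, where $\Delta_\Omega$ is the probability simplex.
The prior is $p_0=\E p_S$.
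We discard signals and outcomes of probability zero, so $q$ and $p_0$ have full support.
Write $\mathcal P$ for the convex hull of the posteriors and $\delta_\omega$ for the unit vector at $\omega$.

\paragraph{Menus and limited liability.}
A \emph{contract} is a vector $t\in\reals^\Omega$, worth $t\cdot p$ to an agent with belief $p$.
A \emph{menu} is a set $T$ of contracts, possibly infinite, that contains a best contract for each $p\in\mathcal P$.
Its \emph{value function} is
\[
  G(p)=\max_{t\in T}\; t\cdot p .
\]
For a finite menu, this defines $G$ on all of $\Delta_\Omega$.
\emph{Limited liability} means $T\subseteq\reals_{\ge0}^\Omega$.

\subsection{Menus and scoring rules}

\citet{pw} optimize over proper scoring rules in the representation of \citet{savage}.
That is, they choose a convex function $G$ with a specified subgradient $v_p$ at each $p\in\mathcal P$, and require the payments
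\[
  t_p(\omega)=G(p)+v_p\cdot(\delta_\omega-p)
\]
to be nonnegative.
This gives the same functions $G$ as our definition.
Indeed, $t_p\cdot p'=G(p)+v_p\cdot(p'-p)\le G(p')$, with equality when $p=p'$, so $G$ is the value function of the menu $\{t_p\}$.
Conversely, the value function of a menu is convex, a best contract $t$ at $p$ is a subgradient there, and the choice $v_p=t$ gives $t_p=t$.

\section{Information Acquisition}\label{sec:ia}

\subsection{Model and optimization problem}

The agent expects a payment of $\E G(p_S)$ with the signal and $G(p_0)$ without it.
The principal therefore solves the following program over menus:
\begin{equation}
  \min_{T\subseteq\reals_{\ge0}^\Omega}\ \E G(p_S)
  \qquad\text{s.t.}\qquad
  \E G(p_S)-\kappa\ \ge\ G(p_0).
  \tag{P1}\label{P1}
\end{equation}
Since $G(p_0)\ge0$, this incentive constraint also makes the agent willing to participate.

\begin{definition}[Nontrivial IA]
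A setting is \emph{nontrivial} if $\kappa>0$ and some posterior $p_\sigma$ differs from $p_0$.
\end{definition}

\begin{definition}[Pointed polyhedral cone]
A function on $\Delta_\Omega$ is a \emph{pointed polyhedral cone (PPC) at $p_0$} if it is the maximum of finitely many affine functions that agree at $p_0$.
\end{definition}

\subsection{Results}

\begin{theorem}[Papireddygari and Waggoner]\label{thm:main}
In a nontrivial IA setting, let
\[
  R(p)=\max_{\omega\in\Omega}\frac{p(\omega)}{p_0(\omega)},
  \qquad
  \lambda=\E R(p_S).
\]
Then $\lambda>1$.
With $\alpha=\kappa/(\lambda-1)$, the function $G^*=\alpha R$ is a PPC at $p_0$ and is optimal for \eqref{P1}, with expected payment $\kappa+\alpha$.
This solution depends on the setting only through $p_0$, $\kappa$ and $\lambda$.
\end{theorem}

\begin{proof}
By the definition of $R$, every belief $p$ satisfies
\begin{equation}\label{eq:dom}
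  p\ \le\ R(p)\,p_0 \qquad\text{coordinatewise.}
\end{equation}
Summing the coordinates gives $R(p)\ge1$, with equality only if $p=p_0$.
So nontriviality gives $\lambda>1$ and $\alpha>0$.

\emph{Feasibility.}
Offer the contracts $t_\omega=\alpha\,\delta_\omega/p_0(\omega)$ for $\omega\in\Omega$.
They are nonnegative, are determined by $p_0,\kappa,\lambda$, and have value function $G^*$.
Each is worth $\alpha$ at $p_0$, so $G^*$ is a PPC at $p_0$ with $G^*(p_0)=\alpha$.
The expected payment is $\alpha\lambda=\kappa+\alpha$, so the incentive constraint holds.

\emph{Optimality.}
Let $T$ be any feasible menu, with value function $G$.
Its contracts are nonnegative, so we may take the inner product of \eqref{eq:dom} with $t\in T$.
Maximizing over $t$ gives
\begin{equation}\label{eq:ratio}
  G(p)\ \le\ R(p)\,G(p_0)\qquad\text{for all }p\in\mathcal P.
\end{equation}
Together with the incentive constraint, this yields
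\[
  \kappa\ \le\ \E G(p_S)-G(p_0)\ \le\ (\lambda-1)\,G(p_0).
\]
Hence $G(p_0)\ge\alpha$, and $\E G(p_S)\ge\kappa+G(p_0)\ge\kappa+\alpha$.
\end{proof}

\begin{remark}[All optimal menus]
In a nontrivial setting, a nonnegative menu is optimal exactly when its value function agrees with $G^*$ at $p_0$ and at every $p_\sigma$.
Agreement suffices because \eqref{P1} involves no other values of $G$.
Conversely, optimality forces $G(p_0)=\alpha$ in the last line of the proof.
Then \eqref{eq:ratio} gives $G(p_\sigma)\le G^*(p_\sigma)$ for all $\sigma$, and these are equalities because the expectations are equal.
\end{remark}

\begin{remark}[The price of a signal]
Bayes' rule gives $\lambda=\sum_\sigma\max_\omega\Pr[S=\sigma\mid W=\omega]$.
The logarithm of this sum is the \emph{maximal leakage} $\mathcal L$ from $W$ to $S$ \citep[Theorem 1]{iwk}.
The minimum payment in Theorem~\ref{thm:main} is thus $\kappa/(1-e^{-\mathcal L})$.
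\end{remark}

\section{The General Problem}\label{sec:general}

Now suppose that, after picking a contract, the agent takes a hidden action $a$ from a finite set $A$, at cost $c_a$.
Given $a$ and $S=\sigma$, the outcome has distribution $p_{a,\sigma}$.
Let $\mathcal P$ be the convex hull of these distributions, and let $p_a=\E p_{a,S}$.
The principal wants the agent to acquire the signal and follow a given plan $f:\Sigma\to A$.

Put $u_\sigma=G(p_{f(\sigma),\sigma})-c_{f(\sigma)}$.
The problem, Program P4 of \citet{pw}, is to choose a nonnegative menu solving
\begin{equation}
\begin{aligned}
  \min\quad & \E\,[u_S+c_{f(S)}]\\
  \text{s.t.}\quad
  & u_\sigma\ \ge\ G(p_{a,\sigma})-c_a && \forall a\in A,\ \sigma\in\Sigma,\\
  & \E u_S-\kappa\ \ge\ G(p_a)-c_a && \forall a\in A,\\
  & \E u_S-\kappa\ \ge\ 0 .
\end{aligned}
\tag{P2}\label{P2}
\end{equation}
The constraints say that the agent gains nothing by changing action, skipping the signal, or declining the job.

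\begin{theorem}[Papireddygari and Waggoner]
Given a plan $f$ and explicitly listed rational data, one can solve \eqref{P2}, or determine that it is infeasible, in polynomial time.
\end{theorem}

\begin{proof}
As in the revelation principle \citep{myerson}, take one variable contract $t_\sigma\in\reals^\Omega_{\ge0}$ for each signal.
In \eqref{P2}, set $u_\sigma=t_\sigma\cdot p_{f(\sigma),\sigma}-c_{f(\sigma)}$.
Replace each $G(p)$ on a right-hand side by $t_\tau\cdot p$, imposing the constraint for every $\tau\in\Sigma$.
This is a linear program with $|\Sigma||\Omega|$ nonnegative variables and $O(|A||\Sigma|^2)$ further constraints.

Given a feasible menu, let $t_\sigma$ be a best contract at $p_{f(\sigma),\sigma}$.
This preserves every $u_\sigma$, and it satisfies the linear constraints because $t_\tau\cdot p\le G(p)$.

Conversely, given a feasible point of the linear program, offer the menu $\{t_\sigma:\sigma\in\Sigma\}$.
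The first constraint with $a=f(\sigma)$ shows that $t_\sigma$ is a best contract at $p_{f(\sigma),\sigma}$, so again every $u_\sigma$ is preserved.
Maximizing over $\tau$ recovers the constraints of \eqref{P2}.

It therefore suffices to solve the linear program, and rational linear programs are solvable in polynomial time \citep{khachiyan}.
\end{proof}

Up to redundant variables and constraints, this is Program P6 of \citet{pw}, who reach it by pruning a larger linear program.

\section{Future Work}

The proof of Theorem~\ref{thm:main} uses the fact that the agent's only alternative is to remain uninformed.
If several signals are available, it still gives a lower bound on the cost of inducing a given one.
However, the menu $\{t_\omega\}$ may then lead the agent to buy a different signal.
It would be useful to know when some menu still attains the bound.

\begin{thebibliography}{13}

\bibitem[Alvim et~al.(2012)]{acps}
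M.~S. Alvim, K.~Chatzikokolakis, C.~Palamidessi, and G.~Smith. 2012.
Measuring information leakage using generalized gain functions.
In \emph{IEEE Computer Security Foundations Symposium}.

\bibitem[Alvim et~al.(2014)]{acmmps}
M.~S. Alvim, K.~Chatzikokolakis, A.~McIver, C.~Morgan, C.~Palamidessi, and G.~Smith. 2014.
Additive and multiplicative notions of leakage, and their capacities.
In \emph{IEEE Computer Security Foundations Symposium}.

\bibitem[Chen and Yu(2021)]{cy}
Y.~Chen and F.-Y. Yu. 2021.
Optimal scoring rule design under partial knowledge.
arXiv:2107.07420.

\bibitem[D\"utting et~al.(2019)]{drt}
P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen. 2019.
Simple versus optimal contracts.
In \emph{ACM Conference on Economics and Computation}, 369--387.

\bibitem[Hartline et~al.(2020)]{hlsw}
J.~D. Hartline, Y.~Li, L.~Shan, and Y.~Wu. 2020.
Optimization of scoring rules.
arXiv:2007.02905.

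\bibitem[Issa et~al.(2018)]{iwk}
I.~Issa, A.~B. Wagner, and S.~Kamath. 2018.
An operational approach to information leakage.
arXiv:1807.07878.

\bibitem[Khachiyan(1979)]{khachiyan}
L.~G. Khachiyan. 1979.
A polynomial algorithm in linear programming.
\emph{Soviet Mathematics Doklady} 20, 191--194.

\bibitem[Myerson(1982)]{myerson}
R.~B. Myerson. 1982.
Optimal coordination mechanisms in generalized principal--agent problems.
\emph{Journal of Mathematical Economics} 10, 67--81.

\bibitem[Papireddygari and Waggoner(2022)]{pw}
M.~Papireddygari and B.~Waggoner. 2022.
Contracts with information acquisition, via scoring rules.
In \emph{ACM Conference on Economics and Computation}, 703--704.
Numbering refers to the full version, arXiv:2204.01773.

\bibitem[Savage(1971)]{savage}
L.~J. Savage. 1971.
Elicitation of personal probabilities and expectations.
\emph{Journal of the American Statistical Association} 66, 783--801.

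\bibitem[Shao and Fang(2025)]{sf}
Y.~Shao and Z.~Fang. 2025.
Incentivizing truth exploration and honest reporting: A contract design approach.
\url{https://people.iiis.tsinghua.edu.cn/~fang/paper/contract_2025_full}.

\bibitem[Sharma et~al.(2025)]{stv}
S.~Sharma, E.~Tsakas, and M.~Voorneveld. 2025.
Procuring unverifiable information.
\emph{Mathematics of Operations Research}. doi:10.1287/moor.2022.0085.

\bibitem[Xia(2025)]{xia}
Z.~Xia. 2025.
Expert incentives under partially contractible states.
arXiv:2508.10170.

\end{thebibliography}

\end{document}
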